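# A Simple Proof That Event-Recording Automata Can Be Learned Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TL\* algorithm of Lin, André, Dong, Sun and Liu infers an event-recording automaton from membership and candidate queries. Their main result asserts correctness, termination and minimality, with polynomially many queries. We give a short, self-contained proof of these guarantees, with the same query bounds, for a corrected form of TL\*. Some correction is necessary, because the untimed phase of the original can produce exponentially many locations. The corrected algorithm rounds clock values down to thresholds seen in counterexamples, so its observation table is never rewritten. The whole analysis then rests on two short lemmas.

## 1 Introduction

Verification needs a model of the system under study, and automata learning is one way to obtain it. Angluin's L\* algorithm [2] infers the minimal automaton of a regular language by questioning a Teacher. Rivest and Schapire [10] reduced the number of questions by a binary search on counterexamples.

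Grinchtein et al. [4] extended L\* to event-recording automata (ERA) [1], at a cost that grows with the largest constant in the guards. Lin et al. [7] proposed TL\* to avoid this cost. TL\* learns the untimed language first, and then splits the letters, rows and columns of its table along the guards of counterexamples. For a target $\mathcal A$ with location set $L$ and zone set $G_{\mathcal A}$, they state that it returns a correct, minimal ERA after

$$O(|L|+|\Sigma||G_{\mathcal A}|)\ \text{ candidate queries and }\ O(|\Sigma||G_{\mathcal A}||L|^2+|L|\log m)\ \text{ membership queries,}$$

where $m$ bounds the length of counterexamples. Majumdar et al. [8] later pointed out that this Teacher answers from a fixed automaton, not from its timed language alone.

In this work, we prove the result for a simpler algorithm, $\mathrm{TL}^*_r$, in which rounding replaces both the untimed phase and the splitting. Three points about the statement need care, and Section 3.2 justifies each by an example.

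1. For the pseudo-code printed in [7], the query bound and the minimality of the output are false. The algorithm therefore has to change.
2. The bounds require that counterexamples do not cut through the zones of $G_{\mathcal A}$. This is tacit in [7], and no learner meets the bounds for unrestricted counterexamples. Our proofs of correctness, termination and minimality do not need it.
3. Minimality is relative to the Teacher's answers, as in the formal statement [7, Theorem 3]. Minimality among all ERA accepting the same timed words fails for both algorithms.

The ingredients have precedents. The table and the counting argument are Angluin's, and the binary search is Rivest and Schapire's. Howar et al. [5] replace the letters of a counterexample by representatives to decide whether to refine the alphabet. Mens and Maler [9] represent intervals by their least elements, and related sampling schemes appear in [3, 6]. Reading an ERA as an automaton over smallest guards follows [4, 8]. Our contribution is to combine these ideas so that a complete proof takes about a page and quotes no earlier theorem.

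Section 2 fixes the model. Section 3 presents the algorithm and its analysis, and Section 4 concludes.

## 2 Preliminaries

Section 2.1 describes ERA in integer coordinates. Section 2.2 specifies the Teacher.

### 2.1 Timed Languages and Event-Recording Automata

Let $\Sigma$ be a finite set of events. A *timed word* is a sequence $(a_1,t_1)\cdots(a_k,t_k)$ of events with real time-stamps $0\le t_1\le\dots\le t_k$. Each event $a$ has a clock $x_a$, which shows the time since the previous $a$, or since time $0$ if there was none. A *guard* is a conjunction of constraints $x\sim j$, with $x$ a clock, $j\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$. A *guarded word* is a sequence of pairs $(a,g)$ of an event and a satisfiable guard.

**Definition 1.** An *ERA* has finitely many locations, an initial location, a set of accepting locations, and finitely many transitions labelled by pairs $(a,g)$. It is *deterministic* if each location, event and clock valuation enable at most one transition, and *complete* if they enable at least one. Its language $\mathcal L(\cdot)$ consists of the timed words that have an accepting run.

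Give a clock value $r$ the *code* $\lfloor r\rfloor+\lceil r\rceil$. The code is $2j$ when $r=j$, and $2j+1$ when $j<r<j+1$. Every constraint says either "the code of $x$ is at least $c$" or "the code of $x$ is less than $c$", for some $c\in\mathbb N$ that we call its *cut*. Conversely, each such statement is a constraint. Satisfiable guards are therefore exactly the products of nonempty intervals of $\mathbb N$, one per clock. The coordinatewise least vector in a guard is its *corner*.

A *letter* is a pair $(a,z)$ of an event and a vector of codes. A *word* is a sequence of letters, and $\lambda$ is the empty word. A single vector is itself a guard, so words are special guarded words. An *instance* of a guarded word is a word obtained by choosing one vector from each guard. The *corner* of a guarded word is the instance that chooses all the corners.

A complete deterministic ERA $M$ has exactly one run on each word $w$. We write $M(w)=1$ if this run accepts, and $M(w)=0$ otherwise. A timed word is accepted exactly when the word of its events and coded clock values is accepted.

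**Definition 2.** For each clock $x$, let $D_x\subseteq\mathbb N$ be a finite set containing $0$. Divide $\mathbb N$ into the intervals that begin at the elements of $D_x$. The products of these intervals, one per clock, are the *$D$-zones*. The *rounding* $\bar w$ of a word $w$ replaces each code $v$ of each clock $x$ by
$$\bar v=\max\{d\in D_x: d\le v\}.$$

Thus rounding sends each vector to the corner of its $D$-zone.

### 2.2 The Teacher

The unknown language $U_T$ is accepted by a deterministic ERA $\mathcal A$ with location set $L$. Let $K_x$ consist of $0$ and the cuts of $\mathcal A$ on the clock $x$. Let $G_{\mathcal A}$ be the set of $K$-zones, so that $|G_{\mathcal A}|=\prod_x|K_x|$. Sending missing transitions to a rejecting sink needs no new cut. We may thus assume that $\mathcal A$ is complete, with $n\le |L|+1$ locations.

The learner knows only $\Sigma$ and asks two kinds of queries.

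- A *membership query* asks whether $\mathcal A$ accepts a guarded word. We ask only about words $w$, for which the answer is $\mathcal A(w)$. The answer is read from the automaton, whether or not a timed word realises $w$.
- A *candidate query* presents a complete deterministic ERA $M$. The Teacher either says "yes", which guarantees $\mathcal L(M)=U_T$, or returns a *counterexample*: a guarded word on whose instances $M$ and $\mathcal A$ disagree. We use only that they disagree on its corner.

The Teacher is *aligned* if every guard in its counterexamples is a zone of $G_{\mathcal A}$ or a union of such zones. The corner of such a guard is the corner of one of its zones, and so lies in $\prod_xK_x$. The analysis in [7] presupposes alignment: it splits along the guards of counterexamples and asserts that all pieces end up in $G_{\mathcal A}$.

## 3 A Simple Algorithm for Learning Event-Recording Automata

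If rounding a counterexample changes the Teacher's answer, a threshold is missing. If it does not, a location is missing. Section 3.1 turns this into an algorithm, and Section 3.2 analyses it.

### 3.1 The $\mathrm{TL}^*_r$ Algorithm

The learner keeps threshold sets $D_x$, a set $S$ of prefixes and a set $E$ of suffixes. All of them only grow. Put
$$B=\Sigma\times\prod_xD_x,\qquad \mathrm{row}(u)=\big(\mathcal A(ue)\big)_{e\in E}.$$
The *table* lists $\mathrm{row}(u)$ for $u\in S\cup SB$. Each entry is obtained by one membership query and then stored. An ERA is *consistent with the table* if it agrees with $\mathcal A$ on $(S\cup SB)E$.

The words of $S$ will have distinct rows. When every row of $SB$ occurs among them, the *candidate* $M$ is defined as follows.

- Its locations are the words of $S$, and $\lambda$ is initial.
- A location $s$ is accepting if and only if $\mathcal A(s)=1$.
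- For each $s\in S$, event $a$ and $D$-zone $g$ with corner $d$, a transition labelled $(a,g)$ leads from $s$ to the word of $S$ whose row is $\mathrm{row}(s\cdot(a,d))$.

The $D$-zones partition the valuations, so $M$ is a complete deterministic ERA. It has the same run on $w$ as on $\bar w$.

**Algorithm 1: $\mathrm{TL}^*_r$**

```
 1  S ← {λ};  E ← {λ};  D_x ← {0} for every clock x
 2  loop
 3     while the row of some u ∈ SB is not the row of a word of S, add u to S
 4     construct the candidate M;  if the Teacher says "yes", return M
 5     w ← the corner of the counterexample;  w' ← the rounding of w
 6     if A(w) ≠ A(w') then                                  // cut round
 7        add z_x to D_x, for every letter (a,z) of w and every clock x
 8     else                                                  // suffix round
 9        let w' = b_1…b_k, and let s_0,…,s_k be the run of M on w'
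10        with f(i) = A(s_i b_{i+1}…b_k), find by binary search
             an i such that f(i−1) ≠ f(i)
11        add b_{i+1}…b_k to E
```

As an illustration, take the running example of [7]. It has one event $a$ and two accepting locations, and its transitions alternate between the guards $x_a=1$ and $x_a=3$. Writing each letter as its code, the accepted words are the prefixes of $2\,6\,2\,6\cdots$. One possible execution is the following.

| Round | $S$ at Line 4 | Counterexample | $w$ | $\bar w$ | Action |
|---|---|---|---|---|---|
| 1 | $\lambda,0$ | $(a,x_a=1)$ | $2$ | $0$ | add threshold $2$ |
| 2 | $\lambda,0$ | $(a,1<x_a<3)$ | $3$ | $2$ | add threshold $3$ |
| 3 | $\lambda,0$ | $(a,x_a=1)(a,x_a=1)$ | $2\,2$ | $2\,2$ | add suffix $2$ |
| 4 | $\lambda,0,2$ | $(a,x_a=1)(a,x_a=3)$ | $2\,6$ | $2\,3$ | add threshold $6$ |
| 5 | $\lambda,0,2$ | $(a,x_a=1)(a,x_a>3)$ | $2\,7$ | $2\,6$ | add threshold $7$ |

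The sixth candidate is correct. It has the two locations of the target and a sink.

### 3.2 Analysis of the $\mathrm{TL}^*_r$ Algorithm

Lemma 1 limits the growth of $S$, and Lemma 2 shows that every counterexample brings progress.

**Lemma 1.** *At all times the words of $S$ have distinct rows. Hence every complete deterministic ERA consistent with the table has at least $|S|$ locations. In particular, $|S|\le n$.*

*Proof.* A word enters $S$ only if its row is new, and adding a column keeps distinct rows distinct. If two words $s,s'\in S$ lead a consistent ERA to the same location, then it gives the same answer on $se$ and $s'e$ for every $e\in E$. So $\mathrm{row}(s)=\mathrm{row}(s')$, and $s=s'$. Finally, $\mathcal A$ is consistent with the table. $\square$

For a clock $x$ and $c\in K_x$, let $\mu(x,c)=\min\{d\in D_x: d\ge c\}$, with $\min\emptyset=\infty$.

**Lemma 2.** *(a) A cut round strictly decreases some $\mu(x,c)$.*

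*(b) In a suffix round the binary search succeeds, and the next execution of Line 3 enlarges $S$. Hence there are at most $n-1$ suffix rounds.*

*Proof.* (a) The runs of $\mathcal A$ on $w$ and $\bar w$ differ, so some constraint of $\mathcal A$ separates a letter of $w$ from its rounding. That is, $\bar v<c\le v$ for a code $v$ of some clock $x$ in $w$ and some $c\in K_x$. By the definition of $\bar v$, the set $D_x$ has no element in $[c,v]$. Thus $\mu(x,c)>v$ before Line 7, and $\mu(x,c)\le v$ after it.

(b) We have
$$f(0)=\mathcal A(\bar w)=\mathcal A(w)\ne M(w)=M(\bar w)=\mathcal A(s_k)=f(k).$$
Bisecting $[0,k]$, and always keeping a half on whose ends $f$ differs, finds $i$ with at most $\lceil\log_2k\rceil$ queries. For $u=s_{i-1}b_i\in SB$ and $e=b_{i+1}\cdots b_k$, the inequality $f(i-1)\neq f(i)$ reads $\mathcal A(ue)\ne\mathcal A(s_ie)$.

By the construction of $M$, the only word of $S$ with the same row as $u$ was $s_i$. The column $e$ separates these two, so the row of $u$ is now new and Line 3 enlarges $S$. As $1\le|S|\le n$, this happens at most $n-1$ times. $\square$

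The complexity follows by counting. Let $m\ge1$ bound the length of counterexamples.

**Proposition 1.** *With an aligned Teacher, $\mathrm{TL}^*_r$ asks at most $n+|G_{\mathcal A}|-1$ candidate queries and $O(|\Sigma||G_{\mathcal A}|n^2+n\log m)$ membership queries. It runs in time polynomial in $n$, $|\Sigma|$, $|G_{\mathcal A}|$, $m$ and the bit length of the constants.*

*Proof.* Alignment keeps $D_x\subseteq K_x$ for every $x$. By Lemma 2(a), each cut round enlarges $\prod_xD_x$, so there are at most $|G_{\mathcal A}|-1$ cut rounds. Adding the suffix rounds and the final round gives the first bound.

Throughout, $|S|\le n$, $|E|\le n$ and $|B|\le|\Sigma||G_{\mathcal A}|$. No entry is ever discarded, so the table costs at most $n^2(1+|\Sigma||G_{\mathcal A}|)$ queries in total. Line 6 costs at most two queries per round. Line 10 costs at most $(n-1)\lceil\log_2m\rceil$ in total.

Words in $S$ have length less than $n$, so every queried word has length at most $n+m$. The remaining work consists of rounding and comparing rows, which takes polynomial time. $\square$

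Since $n\le|L|+1$, these bounds imply those of [7]. An aligned Teacher can also always answer. Because $D_x\subseteq K_x$, neither $M$ nor $\mathcal A$ distinguishes two vectors in one zone of $G_{\mathcal A}$. So the zones visited by any misclassified timed word form an aligned counterexample.

The next three theorems hold whether or not the Teacher is aligned.

**Theorem 1.** *Any ERA returned by $\mathrm{TL}^*_r$ is complete and deterministic, and accepts $U_T$.*

*Proof.* Every candidate is complete and deterministic, and Line 4 returns one only after "yes". $\square$

**Theorem 2.** *Every execution of $\mathrm{TL}^*_r$ is finite.*

*Proof.* Line 3 halts by Lemma 1, and there are finitely many suffix rounds by Lemma 2(b). The finitely many values $\mu(x,c)$ lie in the well-ordered set $\mathbb N\cup\{\infty\}$ and never increase. By Lemma 2(a), there are finitely many cut rounds. $\square$

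**Theorem 3.** *No complete deterministic ERA consistent with the final table has fewer locations than the returned ERA. In particular, this applies to every complete deterministic ERA that answers membership queries as $\mathcal A$ does.*

*Proof.* The returned ERA has $|S|$ locations. Apply Lemma 1. $\square$

This completes the proof of the main result. Nothing below is needed for it.

**Remark.** We took $G_{\mathcal A}$ to be the grid formed by the constraints of $\mathcal A$, in agreement with the example in [7]. With several clocks, the Teacher might instead draw its guards from a coarser partition $G$ into guards, such that every guard of $\mathcal A$ is a union of members of $G$. The query bounds then hold with $|G|$ in place of $|G_{\mathcal A}|$ after a small change.

Let Line 7 record the guards of the counterexample. Round a vector to the corner of the recorded guard containing it, or to the zero vector if there is none. Let $B$ be the set of rounded letters, and let $M$ treat every letter as its rounding. Then $B$ only grows and $|B|\le|\Sigma||G|$. Each cut round records a new member of $G$, since $w\ne\bar w$. Lemmas 1 and 2(b) are unchanged, so the same count applies.

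**Comparison.** The argument in [7] relies on the analysis of L\* for its first phase and on subtraction of difference bound matrices for its second. It asserts that each counterexample adds a location or splits a guard, and that the table converges to the target. To justify this, one would have to track what happens to distinct rows when prefixes and suffixes are replaced by their pieces and queried again. Here that step does not arise, because an entry is the value of $\mathcal A$ on a fixed word.

The proof also needs no Myhill–Nerode theorem, no consistency check on the table, and no lemma that a candidate agrees with its table. Compared with general symbolic learners, it needs neither the lexicographically least counterexamples of [9] nor the generators and learnability conditions of [3, 6].

The following examples justify the three points made in Section 1.

*1. The untimed phase must go.* Let $\Sigma=\{a,b\}$, with locations $l_0,\dots,l_k$, where $l_0$ is initial and only $l_k$ accepts. Let $l_0$ loop on $(b,\mathit{true})$ and $(a,x_a<1)$, and move to $l_1$ on $(a,x_a\ge1)$. For $1\le i<k$, let $l_i$ move to $l_{i+1}$ on either event with guard *true*. Then $n=k+2$ and $|G_{\mathcal A}|=2$.

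The untimed language is $\Sigma^*a\Sigma^{k-1}$. To realise such a word, put the events before the indicated $a$ at time $0$ and the others at time $1$. Two words of length $k$ that differ in position $j$ are separated by appending $j-1$ events, so a deterministic automaton for this language needs $2^k$ states.

The first phase of TL\* therefore ends with $|S|\ge2^k$, after at least $2^k$ membership queries. No later step decreases $|S|$, and $S$ is the location set of its output.

*2. The bounds need a restriction on counterexamples.* Let $\Sigma=\{a\}$. For $0\le j<2^k$, let $\mathcal A_j$ accept just the timed words $(a,t)$ with $t\le j$. Then $n=3$ and $|G_{\mathcal A_j}|=2$.

An adversary keeps an interval of values $j$ consistent with its answers, and halves it at each query. The answer to a membership query is monotone in $j$, hence constant on one half, and the adversary keeps that half. To a candidate query it replies $(a,h<x_a<h+1)$, where $h$ is the last value of the lower half. It keeps the lower half if the candidate accepts this word, and the upper half otherwise. Every learner thus needs at least $k$ queries, although $n$, $|\Sigma|$, $|G_{\mathcal A_j}|$ and $m$ are constant.

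*3. Minimality is relative to the Teacher's answers.* Let $\Sigma=\{a,b\}$ and $k\ge2$. Let $\mathcal A$ be a chain of $k$ transitions $(a,x_a=1)$ through accepting locations. It accepts the prefixes of $(a,1)\cdots(a,k)$. So does a single accepting location with the loop $(a,\ x_a=1\wedge x_b\le k)$, which has two locations once completed.

An aligned Teacher never constrains $x_b$, so neither TL\* nor $\mathrm{TL}^*_r$ does. An ERA for this language with no constraint on $x_b$ needs $k+1$ locations. Otherwise its accepting run on the longest word would contain a cycle, and repeating the cycle would give a longer accepted word.

When $|\Sigma|=1$, every word is the code of a timed word, and the two notions of minimality coincide. For minimality with respect to the timed language under a given bound on the constants, see [8], whose method solves an NP-hard subproblem.

## 4 Conclusion and Future Work

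With rounding in place of splitting, the guarantees stated for TL\* follow from two facts. Distinct rows need distinct locations, and every counterexample yields a better threshold or a new row. It would be interesting to know whether the same query bounds can be reached in polynomial time when the Teacher answers only about words that some timed word realises.
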